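\documentclass[a4paper,12pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Bounds for Rademacher Processes\\ via Binary Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
We give a short proof of Lederer's bound for Rademacher processes whose coefficients are Lipschitz functions of a parameter in the $\ell_1$-ball of $\mr^l$. We write the parameter in base two and take one union bound over its digit strings. This union bound is a geometric series. The only probabilistic input is Hoeffding's inequality: there are no covering numbers, no general chaining theorems and no Gaussian comparison. The same argument removes a factor $\log(n+1)$ from the original bound and gives the optimal order in $l$.
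\end{abstract}

\section{Introduction}

Let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher variables, let $\Theta:=\{\theta\in\mr^l:\Vert\theta\Vert_1\leq M\}$ with $M>0$, and let $\phi_\theta$, $\theta\in\Theta$, be real functions on a set $\mathfrak X$. For fixed covariables $x=(x_1,\dots,x_n)\in\mathfrak X^n$, our subject is
\begin{equation}\label{eq.quantity}
  \me\sup_{\theta\in\Theta}\left|\sum_{i=1}^n\epsilon_i\phi_\theta(x_i)\right|.
\end{equation}
The main theorem of Lederer \cite[Theorem~1.1]{Lederer10} gives a bound of order $\sqrt{n\log(l+1)}\log(n+1)$ when the coefficient vector is Lipschitz in $\theta$ for the Euclidean norms. We prove this theorem from first principles in about a page.

Three routes to such a bound are known. The original one combines a truncated entropy integral, derived through Orlicz norms, with covering numbers of $\Theta$ obtained by random sampling as in \cite{Carl85}.

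The second route compares the process with a linear Gaussian one, and shows that the factor $\log(n+1)$ is unnecessary. One can replace the signs by Gaussian variables and apply the Sudakov--Fernique inequality (see \cite{Ledoux91}), or use the majorizing measure theorem, as van de Geer \cite{vdGeer13} does for closely related processes. These deductions are brief because the comparison theorem contains the difficulty. Even the short proof of the Sudakov--Fernique inequality \cite{Chatterjee05} needs a smoothing of the maximum, an interpolation between two processes and Gaussian integration by parts.

The third route bounds the generic chaining functional of the $\ell_1$-ball geometrically and then applies the general chaining theorem. Talagrand \cite[Section~8]{Talagrand96} does this with growth functionals, and van Handel \cite[Section~3.2]{vHandel18} with real interpolation and an entropy estimate for sparse vectors. Explicit approximating sets were given by Wootters (see \cite{Nelson16}) and by Talagrand in his treatment of the simplex \cite[Chapter~2]{Talagrand21}.

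Our argument is closest to this third group, where the idea of treating coordinates according to their size already appears. The simplification is that no approximating sets have to be chosen or counted. The chain is the binary expansion of $\theta$, and the number of its nonzero digits controls three things at once: the length of a link, the cost of the link in the union bound, and the norm $\Vert\theta\Vert_1$. Weighting a union bound by a description length is a known principle; for chaining, it is developed by Maurer \cite{Maurer10} and by Chu and Raginsky \cite{Chu23}. No result from the works just discussed is assumed in our proofs.

\paragraph{Notation:} As in \cite{Lederer10}, we write
\begin{equation*}
  X_\theta:=\sum_{i=1}^n\epsilon_i\phi_\theta(x_i),\qquad
  d(\theta,\theta'):=\Big(\sum_{i=1}^n\big(\phi_\theta(x_i)-\phi_{\theta'}(x_i)\big)^2\Big)^{1/2}.
\end{equation*}
The unit vectors of $\mr^l$ are $e_1,\dots,e_l$, and logarithms are natural. Hoeffding's inequality \cite{Hoeffding63}, a consequence of $\cosh t\leq e^{t^2/2}$ and Markov's inequality, states that
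\begin{equation}\label{eq.hoeffding}
  \mpr\big(|X_\theta-X_{\theta'}|>v\,d(\theta,\theta')\big)\leq 2e^{-v^2/2}
  \qquad\forall\,\theta,\theta'\in\Theta,\ v>0.
\end{equation}

\paragraph{Main Results:} The following theorem is proved in Sections~\ref{sec.digits} and~\ref{sec.main}.

\begin{theorem}\label{thm.main}
Suppose that
\begin{equation}\label{eq.lipschitz}
  d(\theta,\theta')\leq\sqrt n\,A(x)\Vert\theta-\theta'\Vert_2\qquad\forall\,\theta,\theta'\in\Theta.
\end{equation}
Then, for every $\theta_0\in\Theta$,
\begin{equation*}
  \me\sup_{\theta\in\Theta}|X_\theta|\leq\me|X_{\theta_0}|+32\sqrt{n\log(l+1)}\,A(x)M.
\end{equation*}
\end{theorem}

Since $32\leq47\log(n+1)$ for all $n\geq1$, this contains \cite[Theorem~1.1]{Lederer10} with $K=47$.

The two further theorems of \cite{Lederer10} follow from known short arguments, which we include to cover all results announced there. The first concerns linear functions and is the usual bound for a finite maximum (Section~\ref{sec.linear}).

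\begin{theorem}\label{thm.linear}
Suppose that $\phi_\theta=\sum_{j=1}^l\theta_j\psi_j$ for functions $\psi_j:\mathfrak X\to\mr$, and that $d(\theta,0)\leq\sqrt n\,A(x)M$ for all $\theta\in\Theta$. Then
\begin{equation*}
  \me\sup_{\theta\in\Theta}|X_\theta|\leq4\sqrt{n\log(l+1)}\,A(x)M.
\end{equation*}
\end{theorem}

The second concerns correlated covariables and follows from an argument of Maurer \cite{Maurer16} (Section~\ref{sec.contraction}). Split $\theta=(\theta',\theta'')\in\mr^{l'}\times\mr^{l''}$. Take an $n\times l'$ matrix with rows $x_i'$ and columns $y_j'$, and an $n\times l''$ matrix with rows $x_i''$ and columns $y_j''$.

\begin{theorem}\label{thm.correlated}
Let $\phi_\theta(x_i)=g(\langle x_i',\theta'\rangle,\langle x_i'',\theta''\rangle)$, where $g:\mr^2\to\mr$ is $1$-Lipschitz for the Euclidean norm. Suppose that, for some orthogonal matrices $R',R''$, all columns satisfy
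\begin{equation}\label{eq.ellipsoid}
  \sum_{k=1}^nk\,(R'y_j')_k^2\leq n,\qquad\sum_{k=1}^nk\,(R''y_j'')_k^2\leq n.
\end{equation}
Then, for every $\theta_0\in\Theta$,
\begin{equation*}
  \me\sup_{\theta\in\Theta}|X_\theta|\leq\me|X_{\theta_0}|+12\sqrt{n\log(n+1)}\,M.
\end{equation*}
\end{theorem}

\section{Digit Bounds}

We first prove a tail bound on the unit $\ell_1$-ball. Rescaling and integrating it gives Theorem~\ref{thm.main}. The linear case and an example on sharpness close the section.

\subsection{Chaining along Binary Digits}\label{sec.digits}

Set $B:=\{t\in\mr^l:\Vert t\Vert_1\leq1\}$ and $u_0:=2\sqrt{\log(l+1)}$, so that
\begin{equation}\label{eq.u0}
  e^{-u_0^2/2}=\frac1{(l+1)^2}\leq\frac1{4l}.
\end{equation}

\begin{lemma}\label{lemma.digits}
Let $\{Z_t:t\in B\}$ be a process with continuous paths such that
\begin{equation}\label{eq.subgauss}
  \mpr\big(|Z_s-Z_t|>v\Vert s-t\Vert_2\big)\leq2e^{-v^2/2}\qquad\forall\,s,t\in B,\ v>0.
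\end{equation}
Then, for all $u\geq u_0$,
\begin{equation*}
  \mpr\Big(\sup_{t\in B}|Z_t-Z_0|>4u\Big)\leq8e^{-u^2/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Given $t\in B$, expand each $|t_j|$ in base two (with $1=0.111\ldots$) and give its digits the sign of $t_j$. This yields vectors $\sigma_k\in\{-1,0,1\}^l$ with
\begin{equation*}
  t=\sum_{k\geq1}2^{-k}\sigma_k,\qquad\Vert t\Vert_1=\sum_{k\geq1}2^{-k}\Vert\sigma_k\Vert_1.
\end{equation*}
The partial sums $t^{(k)}:=\sum_{i\leq k}2^{-i}\sigma_i$ lie in $B$, start at $t^{(0)}=0$ and converge to $t$. Define the weight $w_k:=\sum_{i=1}^k(1+\Vert\sigma_i\Vert_1)$. Exchanging the order of summation gives
\begin{equation}\label{eq.budget}
  \sum_{k\geq1}2^{-k}w_k=2\sum_{i\geq1}2^{-i}(1+\Vert\sigma_i\Vert_1)=2+2\Vert t\Vert_1\leq4.
\end{equation}
By continuity, $Z_t-Z_0=\sum_{k\geq1}(Z_{t^{(k)}}-Z_{t^{(k-1)}})$. So if $|Z_t-Z_0|>4u$, then for some $k$
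\begin{equation}\label{eq.bad}
  |Z_{t^{(k)}}-Z_{t^{(k-1)}}|>u\,2^{-k}w_k.
\end{equation}

The event \eqref{eq.bad} depends on $t$ only through the string $(\sigma_1,\dots,\sigma_k)$. Moreover,
\begin{equation*}
  \Vert t^{(k)}-t^{(k-1)}\Vert_2=2^{-k}\sqrt{\Vert\sigma_k\Vert_1}\leq2^{-k}\sqrt{w_k}.
\end{equation*}
By \eqref{eq.subgauss} with $v=u\sqrt{w_k}$, this event has probability at most $2q^{w_k}$, where $q:=e^{-u^2/2}$. We take the union bound over the strings that arise from points of $B$ and enlarge the sum to all strings. The sum then factorizes, with a factor $1+2q$ for each digit:
\begin{equation*}
  \mpr\Big(\sup_{t\in B}|Z_t-Z_0|>4u\Big)
  \leq2\sum_{k\geq1}\ \sum_{\sigma_1,\dots,\sigma_k}q^{w_k}
  =2\sum_{k\geq1}\big(q(1+2q)^l\big)^k.
\end{equation*}
By \eqref{eq.u0} we have $q\leq1/(4l)$, hence $(1+2q)^l\leq e^{1/2}<2$ and $2q\leq1/2$. The right-hand side is therefore at most $2\sum_{k\geq1}(2q)^k\leq8q$.
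\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{sec.main}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Put $L:=\sqrt n\,A(x)M$ and $S:=\sup_{\theta\in\Theta}|X_\theta-X_0|$. If $L=0$, then $X_\theta$ does not depend on $\theta$ and the claim is trivial. Otherwise, let $Z_t:=X_{Mt}/L$ for $t\in B$. Its paths are continuous by \eqref{eq.lipschitz}, and it satisfies \eqref{eq.subgauss} by \eqref{eq.hoeffding} and \eqref{eq.lipschitz}. Lemma~\ref{lemma.digits} gives
\begin{equation}\label{eq.integrate}
  \frac{\me S}{4L}=\int_0^\infty\mpr(S>4Lu)\,du
  \leq u_0+8\int_{u_0}^\infty\frac u{u_0}e^{-u^2/2}\,du
  \leq u_0+\frac2{u_0}\leq2u_0,
\end{equation}
where we used \eqref{eq.u0} and $u_0^2\geq4\log2>2$. Thus $\me S\leq16L\sqrt{\log(l+1)}$. The theorem follows because $|X_\theta|\leq|X_{\theta_0}|+2S$ for all $\theta\in\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.linear} and an Example}\label{sec.linear}

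For linear functions, only the vertices of $\Theta$ matter.

\begin{proof}[Proof of Theorem~\ref{thm.linear}]
Define $L$ and $S$ as above. By linearity, $X_0=0$ and $S=\max_j|X_{Me_j}|$. Hence \eqref{eq.hoeffding} gives $\mpr(S>Lu)\leq2le^{-u^2/2}$. Integrating as in \eqref{eq.integrate}, we obtain $\me S\leq L(u_0+1/(2u_0))\leq2Lu_0$.
\end{proof}

The next example shows that Theorem~\ref{thm.main} is sharp up to the constant for $2\leq l\leq2^n$.

\begin{example}
Let $m:=\lfloor\log_2l\rfloor$, and let $v_1,\dots,v_{2^m}$ be the vectors $m^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ in $\mr^n$ with $m$ nonzero entries. Take $M=1$, $x_i=i$ and
\begin{equation*}
  \big(\phi_\theta(1),\dots,\phi_\theta(n)\big):=\sqrt n\sum_{j=1}^{2^m}\max\{\theta_j-\tfrac12,0\}\,v_j.
\end{equation*}
At each point of $\Theta$, at most one summand is nonzero. Every segment in $\Theta$ thus splits into finitely many pieces on which this map is $\sqrt n$-Lipschitz, so \eqref{eq.lipschitz} holds with $A(x)=1$. We have $X_0=0$, whereas $X_{e_j}=\sqrt{nm}/2$ when $v_j$ has the signs $\epsilon_1,\dots,\epsilon_m$. Hence \eqref{eq.quantity} is at least $\frac12\sqrt{n\lfloor\log_2l\rfloor}$.
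\end{example}

\section{The Contraction Bound}\label{sec.contraction}

This section is needed only for Theorem~\ref{thm.correlated}, which is obtained in \cite{Lederer10} from majorizing measures and the ellipsoid theorem.

\subsection{Contraction in Two Dimensions}

The following lemma and its proof are the two-dimensional case of \cite[Theorem~3]{Maurer16}. Let $\epsilon'$ and $\epsilon''$ be independent copies of $(\epsilon_1,\dots,\epsilon_n)$.

\begin{lemma}\label{lemma.contraction}
If $a_i,b_i:\Theta\to\mr$ are bounded and $g:\mr^2\to\mr$ is $1$-Lipschitz for the Euclidean norm, then
\begin{equation*}
  \me\sup_\Theta\sum_{i=1}^n\epsilon_ig(a_i,b_i)\leq\sqrt2\,\me\sup_\Theta\sum_{i=1}^n(\epsilon_i'a_i+\epsilon_i''b_i).
\end{equation*}
\end{lemma}

\begin{proof}
We replace the summands one at a time. At step $i$, condition on all other summands and call their sum $h$. Put $f:=g(a_i,b_i)$ and $Y:=\sqrt2(\epsilon_i'a_i+\epsilon_i''b_i)$. Since $\me|\epsilon_i'\alpha+\epsilon_i''\beta|=\max\{|\alpha|,|\beta|\}$ for real $\alpha,\beta$, we have $f(s)-f(t)\leq\me|Y(s)-Y(t)|$. Therefore
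\begin{align*}
  2\,\me\sup_\Theta(h+\epsilon_if)&=\sup_{s,t\in\Theta}\big(h(s)+h(t)+f(s)-f(t)\big)\\
  &\leq\me\sup_{s,t\in\Theta}\big(h(s)+h(t)+|Y(s)-Y(t)|\big)=2\,\me\sup_\Theta(h+Y).
\end{align*}
For the last equality, drop the absolute value by the symmetry in $s$ and $t$, and use that $-Y$ has the same law as $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.correlated}}

\begin{proof}[Proof of Theorem~\ref{thm.correlated}]
Let $U':=\max_j|\langle\epsilon',y_j'\rangle|$ and $U'':=\max_j|\langle\epsilon'',y_j''\rangle|$. As $\langle\epsilon',y_j'\rangle=\langle R'\epsilon',R'y_j'\rangle$, the Cauchy--Schwarz inequality and \eqref{eq.ellipsoid} give
\begin{equation*}
  \me(U')^2\leq n\sum_{k=1}^n\frac{\me(R'\epsilon')_k^2}k=n\sum_{k=1}^n\frac1k\leq2n\log(n+1),
\end{equation*}
and likewise for $U''$. By Lemma~\ref{lemma.contraction},
\begin{equation*}
  \me\sup_{\theta\in\Theta}X_\theta\leq\sqrt2\,M\,\me\max\{U',U''\}\leq2\sqrt2\,M\sqrt{n\log(n+1)}.
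\end{equation*}
Finally, $|X_\theta|\leq|X_{\theta_0}|+\sup_{s}X_s+\sup_{s}(-X_s)$, and the two suprema have the same law. The claim follows.
\end{proof}

\begin{remark}
The statement in \cite{Lederer10} also requires all columns to have norm $\sqrt n$. In that case, \eqref{eq.ellipsoid} forces $R'y_j'$ and $R''y_j''$ to equal $\pm(\sqrt n,0,\dots,0)$, so the columns of each matrix agree up to sign. The process then depends on only two parameters, and Theorem~\ref{thm.main} with $l=2$ and $A(x)=1$ already gives the result, without the logarithm.
\end{remark}

\section{Conclusion}

An entropy integral charges every scale for its worst point. In terms of digits, it uses $\Vert\sigma_k\Vert_1\leq2^k$ separately for each $k$, and the roughly $\log(n+1)$ relevant scales produce the extra factor in \cite{Lederer10}. A single point, however, satisfies $\sum_k2^{-k}\Vert\sigma_k\Vert_1\leq1$. Keeping this constraint, as in \eqref{eq.budget}, both shortens the proof and gives the sharp order. We have not optimized the constant; Gaussian comparison gives a smaller one.

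\end{document}
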